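# Boundary Convergence and Exact Rates of the Proximal Point Method for Tame Quasiconvex Functions on the Positive Orthant and the Hypercube

Claude

*Autonomous unpublished manuscript*

**Abstract**

Papa Quiroz and Oliveira proved convergence of the proximal point method on Hadamard manifolds for lower semicontinuous, locally Lipschitz, quasiconvex functions bounded from below, provided that some point of the manifold is at least as good as all the iterates. They left open what happens when the infimum is reached only on the boundary of a feasible set. We remove their hypothesis on the positive orthant and the hypercube, with their flat barrier metrics, when the function is also tame (for instance, semialgebraic). For arbitrary positive parameters $\lambda_k$ the whole sequence converges in $[0,+\infty]^n$, respectively $[0,1]^n$. If the limit is on the boundary and $\inf\lambda_k>0$, the optimality gap is asymptotic to a constant times $1/\sigma_k$, where $\sigma_k=\sum_{j\le k}1/\lambda_j$, and the iterates are described by powers of $\sigma_k$ and of its iterated logarithms. Convergence can fail for $C^\infty$ functions on the orthant and, with $\lambda_k\to0$, for semialgebraic functions of $2\times2$ positive definite matrices.

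**Keywords:** Proximal point method, quasiconvex functions, Hadamard manifolds, boundary convergence, o-minimal structures.

## 1 Introduction

This paper deals with the problem

$$\min_{x\in M}f(x),\tag{1.1}$$

where $M$ is a Hadamard manifold and $f:M\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous, locally Lipschitz, quasiconvex and bounded from below. Given $x^0\in M$ and $\lambda_k>0$, the proximal point method chooses $x^k$ with

$$0\in\partial^\circ\big(f+(\lambda_k/2)d^2(\cdot,x^{k-1})\big)(x^k),\tag{1.2}$$

where $d$ is the Riemannian distance and $\partial^\circ$ is the Clarke subdifferential.

Ferreira and Oliveira [12] analyzed the convex case. For quasiconvex functions, Papa Quiroz and Oliveira [19, Theorem 4.4] proved convergence to a critical point when $\{\lambda_k\}$ is bounded and

$$U:=\{x\in M: f(x)\le\inf_k f(x^k)\}\ne\emptyset .\tag{1.3}$$

Inexact versions, again with limits in $M$, were obtained by Baygorrea et al. [1].

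The motivation in [19] is that the interiors of four common feasible sets are Hadamard manifolds:

i) the positive orthant $\mathbb R^n_{++}$, with metric $\sum_i dx_i^2/x_i^2$;

ii) the hypercube $(0,1)^n$, with metric $\sum_i dx_i^2/(x_i^2(1-x_i)^2)$;

iii) the positive definite matrices $\mathcal S^n_{++}$, with the Hessian of $-\log\det$;

iv) the cone $\{(\tau,x):\tau>|x|\}$, with the Hessian of $-\log(\tau^2-|x|^2)$.

When the method approaches an infimum that is reached only on the boundary, (1.3) fails. The authors of [19] single out this case, on the orthant, as the most interesting one. They obtain convergence of the values and leave open the convergence of $\{x^k\}$.

Several works treat trajectories that leave every compact set. Caprace and Lytchak [3] and Hirai and Sakabe [14] prove convergence to a point at infinity for convex functions whose slope is bounded away from zero, which excludes functions bounded from below. Without that condition the direction may oscillate, as shown by Petrunin (see [3]), Ryu [20], and Bolte and Pauwels [2]. For continuous gradient trajectories of definable functions, Do et al. [7] prove convergence of the direction, and non-oscillation is studied in [18]. Observe that a limiting direction alone does not answer the question of [19]: on the orthant it gives no limit for the coordinates with $\log x_i^k=o(d(x^0,x^k))$. Expansions in iterated logarithms, with a bounded remainder, were found by Soudry et al. [21] for gradient descent in linear classification, and by Haiden et al. [13] for gradient flows associated with quiver representations.

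Here we answer the question for *tame* functions on models i) and ii). This class contains the semialgebraic functions, the sums of monomials with real exponents, and the functions analytic near the closed hypercube. Theorem 4.2 shows that $\{x^k\}$ converges in $[0,+\infty]^n$, respectively $[0,1]^n$, without (1.3) and for all positive parameters. If $U=\emptyset$ and $\inf\lambda_k>0$, it also gives exact asymptotics, which on the orthant read

$$f(x^k)-\inf f\sim\frac{|u_1|^2}{\sigma_k},\qquad x_i^k\sim c_i\,\sigma_k^{u_{1,i}}(\log\sigma_k)^{u_{2,i}}(\log\log\sigma_k)^{u_{3,i}}\cdots,\qquad \sigma_k=\sum_{j=1}^k\frac1{\lambda_j}.$$

There are at most $n$ vectors $u_j$. They are pairwise orthogonal and depend only on $f$.

Some restriction on both the function and the manifold is unavoidable. Proposition 4.2 gives a $C^\infty$ counterexample on the orthant. Proposition 4.3 gives a semialgebraic one, with $\lambda_k\to0$, on the three-dimensional cones in iii) and iv).

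The proof subtracts the leading drift from the sequence and shows that the remainder follows a proximal sequence of a tame problem with one unbounded direction fewer. Removing one scale at a time is the strategy of [13, 21]. We also borrow the comparison with a regularization path from Ji et al. [15], the stability estimate for sweeping processes from Moreau [17], and a length bound from Daniilidis et al. [5].

Section 2 collects known facts. Section 3 studies proximal sequences in logarithmic coordinates. Section 4 contains the main theorem and the counterexamples, and Section 5 concludes.

## 2 Basic Facts on Hadamard Manifolds and Tame Functions

Convexity in a Hadamard manifold $M$ is understood along geodesics. A function is quasiconvex if its sublevel sets are convex.

**Theorem 2.1** *For $x,y,z\in M$ we have $\operatorname{grad}d^2(\cdot,y)(z)=-2\exp_z^{-1}y$ and*

$$d^2(x,z)+d^2(z,y)-2\langle\exp_z^{-1}x,\exp_z^{-1}y\rangle\le d^2(x,y).$$

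**Proof.** See [19, Theorems 2.3 and 2.5] and the references there. ∎

As in [19], *locally Lipschitz* means Lipschitz near each point of the domain, which is therefore open. The set $\partial^\circ f(x)$ is the Clarke subdifferential of $f\circ\exp_x$ at $0$, and $x$ is *critical* if $0\in\partial^\circ f(x)$. We use the following facts, which follow in local coordinates from [4, Chapter 2]:

- $\partial^\circ f(x)$ is the convex hull of the limits of $\operatorname{grad}f(x_i)$ as $x_i\to x$ through points of differentiability.
- On the domain of $f$, the map $\partial^\circ f$ is locally bounded and has closed graph.
- Local minimizers are critical, and adding a smooth function translates $\partial^\circ f$ by its gradient.

In $\mathbb R^n$ we write $|\cdot|$, $\operatorname{dist}$ and $P_C$ for the Euclidean norm, distance and projection. The subscript $\infty$ refers to the maximum norm.

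**Theorem 2.2** *There is a constant $\kappa_n$ with the following property. If $C_1\supset\dots\supset C_k$ are nonempty closed convex subsets of $\mathbb R^n$ and $y^j=P_{C_j}(y^{j-1})$, then*

$$\sum_{j=1}^k|y^j-y^{j-1}|\le\kappa_n\operatorname{dist}(y^0,C_k).$$

**Proof.** Projection onto $C_j$ does not increase the distance to any point of $C_j$. Hence $|y^j-y^l|\le|y^i-y^l|$ for $i\le j\le l$, that is, the sequence is self-contracted. For the same reason it stays within $\operatorname{dist}(y^0,C_k)$ of $P_{C_k}(y^0)$. By [5, Theorem 3.3], the length of a self-contracted curve, continuous or not, is at most a dimensional constant times its diameter. ∎

**Definition 2.1** *A set is* tame *if it is definable in the o-minimal structure $\mathbb R_{\rm an}^{\mathbb R}$, generated over the real field by the restrictions to $[-1,1]^m$ of functions analytic near $[-1,1]^m$ and by the powers $s\mapsto s^r$ $(s>0,\ r\in\mathbb R)$. A function is* tame *if its graph over its domain is tame.*

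**Theorem 2.3**

**a.** *A set defined from tame sets by a first-order formula is tame. Tame subsets of $\mathbb R$ are finite unions of points and intervals. A tame family of nonempty sets has a tame selection.*

**b.** *A positive tame function on $(T,+\infty)$ is asymptotic at $+\infty$ to $cs^r$, for some $c>0$ and $r\in\mathbb R$.*

**c.** *Tame sets and the exponential are definable in the o-minimal structure $\mathbb R_{\rm an,exp}$. A real function on $(T,+\infty)$ definable there is $C^1$ and monotone near $+\infty$.*

**d.** *If $F$ is locally Lipschitz and definable in $\mathbb R_{\rm an,exp}$, and $y(t)$ is a $C^1$ curve in its domain, then for almost every $t$,*

$$(F\circ y)'(t)=\langle\zeta,y'(t)\rangle\quad\text{for all }\zeta\in\partial^\circ F(y(t)).$$

**Proof.** See [8, 16] for **a**–**c**, and [6, Theorem 5.8] for **d**, which is a local statement. ∎

Let $\operatorname{Exp}$ and $\operatorname{Log}$ denote the coordinatewise exponential and logarithm.

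**Definition 2.2** *A set $A\subset\mathbb R^m$ is* log-tame *if $\operatorname{Exp}(A)$ is tame. A map is* log-tame *if its graph is.*

Theorem 2.3**a** carries over to log-tame sets. Polyhedra are log-tame, and hence so are affine maps and the maximum norm. The function $r\mapsto\log(1+e^{-r})$ is log-tame as well.

**Lemma 2.1** *If $y:(T,+\infty)\to\mathbb R^m$ is log-tame, there are $a,b\in\mathbb R^m$ such that $y(t)=ta+b+o(1)$ and $y'(t)\to a$. We call $a$ the* slope *of $y$.*

**Proof.** Apply Theorem 2.3**b** to $s\mapsto\exp y_i(\log s)$. By Theorem 2.3**c**, $y_i'$ has a limit in $[-\infty,+\infty]$, and this limit must be $a_i$. ∎

## 3 Proximal Orbits in Logarithmic Coordinates

**Definition 3.1** *A function $F:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is* admissible *if it is lower semicontinuous and quasiconvex, $\inf F=0$, $F\circ\operatorname{Log}$ is tame, and $F$ is either locally Lipschitz or convex. Accordingly, $\partial F$ denotes the Clarke or the convex subdifferential.*

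Convex functions that are not locally Lipschitz are included because they arise in the induction.

**Definition 3.2** *An* orbit *of $F$ with steps $\tau_k>0$ is a sequence $\{y^k\}$ such that, for $k\ge1$,*

$$y^{k-1}-y^k\in\tau_k\partial F(y^k),\qquad y^k=P_{\{F\le F(y^k)\}}(y^{k-1}),$$

*and $y^k\ne y^{k-1}$ unless $F(y^k)=0$. The orbit* escapes *if $\bigcap_k\{F\le F(y^k)\}=\emptyset$.*

The projection property gives $F(y^k)<F(y^{k-1})$ whenever $y^k\neq y^{k-1}$. By Theorem 2.2, an orbit that does not escape converges. If an orbit escapes, then $F$ has no minimizer and $F(y^k)$ decreases strictly to $0$.

Put $C_t=\{F\le e^{-t}\}$. These sets are nonempty, closed, convex and nested, and $\{(t,y):y\in C_t\}$ is log-tame. We say that $F$ is *close to* a linear subspace $V$ if $\operatorname{dist}(\cdot,V)$ is bounded on some $C_t$. Every $F$ is close to $\mathbb R^n$, and a function close to $\{0\}$ has a minimizer.

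**Lemma 3.1** *Let $F$ be admissible and without minimizers. Then $F$ determines a vector $u\neq0$ and a nonempty, closed, convex, log-tame set $D$ with the following properties.*

**a.** *$P_{C_t}(0)/t\to u$ as $t\to+\infty$.*

**b.** *There is $\gamma>0$ such that, for all large $t$ and all $|z|\le\gamma t$,*

$$|\operatorname{dist}_\infty(z,C_t-tu)-\operatorname{dist}_\infty(z,D)|\le e^{-\gamma t}.$$

**c.** *$D+su\subset D$ for $s\ge0$, and $\mu:=\inf_{z\in D}\langle u,z\rangle$ is finite.*

**d.** *The function*

$$G(z)=e^{\langle u,z\rangle-\mu}-1\quad(z\in D),\qquad G(z)=+\infty\quad(z\notin D)$$

*is convex and admissible. If $F$ is close to $V$, then $u\in V$ and $G$ is close to $V\cap u^\perp$.*

**Proof.** **a.** By Lemma 2.1, for each $w\in\mathbb R^n$,

$$\operatorname{dist}_\infty(tw,C_t)=\alpha(w)t+O(1).$$

The function $\alpha\ge0$ is the pointwise limit of the convex $1$-Lipschitz functions $\operatorname{dist}_\infty(\cdot,C_t/t)$. So $K=\{\alpha=0\}$ is closed and convex. It contains the slope of every log-tame selection $y(t)\in C_t$, and is therefore nonempty. Since $\bigcap_tC_t=\emptyset$, we have $\operatorname{dist}(0,C_t)\to\infty$, so $0\notin K$.

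Let $u=P_K(0)$ and $p(t)=P_{C_t}(0)$. As $\operatorname{dist}(tu,C_t)=O(1)$, we have $|p(t)|\le t|u|+O(1)$. Every cluster point of $p(t)/t$ thus lies in $K$ and has norm at most $|u|$, so it equals $u$.

**b.** Put $h_t(z)=\operatorname{dist}_\infty(z,C_t-tu)$. For fixed $z$, this is a log-tame function of $t$ that is bounded near $+\infty$, so it has a limit $h(z)$. The functions $h_t$ are convex and $1$-Lipschitz for the maximum norm. Hence so is $h$, and the convergence is locally uniform. Limits are defined by first-order formulas, so $h$ is log-tame.

Let $D=\{h=0\}$. For fixed $z$, the nearest points to $z$ in $C_t-tu$, in the maximum norm, have a cluster point $z'$. It satisfies $z'\in D$ and $|z-z'|_\infty=h(z)$. Thus $D\ne\emptyset$ and $h=\operatorname{dist}_\infty(\cdot,D)$.

Let $r(t)$ be the supremum of $0$ and of those $r\in[0,t]$ for which

$$|h_t(z)-h(z)|\le\log(1+e^{-r})\quad\text{whenever }|z|_\infty\le r.$$

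The function $r(t)$ is log-tame, and it tends to $+\infty$ by locally uniform convergence. By Lemma 2.1 its slope is positive. Take $\gamma$ to be half this slope, and use $\log(1+e^{-r})\le e^{-r}$.

**c.** The closed convex set $C_t$ contains $p(s)$ for $s\ge t$. By **a**, $u$ is a recession direction of $C_t$. Hence $h_t(z+su)\le h_t(z)$ for $s\ge0$, which gives $D+su\subset D$.

Next let $m(t)=\max\{-t,\inf_{y\in C_t}\langle u,y-tu\rangle\}$. Choose a log-tame selection $y(t)\in C_t$ with $\langle u,y(t)-tu\rangle\le m(t)+1$, and write $y(t)=ta+b+o(1)$. Since $a\in K$, we have $\langle u,a-u\rangle\ge0$. Therefore $m(t)\ge\langle u,b\rangle-1+o(1)$. It follows that $\langle u,\cdot\rangle$ is bounded below on $C_t-tu$, uniformly for large $t$. Every point of $D$ is a limit of points of these sets, so $\mu$ is finite.

**d.** The function $G$ is convex and lower semicontinuous, with infimum $0$. On the tame set $\operatorname{Exp}(D)$ we have $G(\operatorname{Log}x)=e^{-\mu}\prod_i x_i^{u_i}-1$, so $G$ is admissible.

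Suppose that $F$ is close to $V$. Then $u\in V$ by **a**. Hence $\operatorname{dist}(\cdot,V)$ is bounded on $C_t-tu$ uniformly for large $t$, and so it is bounded on $D$. On a sublevel set of $G$ the function $\langle u,\cdot\rangle$ is also bounded. Thus $G$ is close to $V\cap u^\perp$. ∎

For an escaping orbit we use the notation

$$t_k=-\log F(y^k),\qquad\theta_k=t_k-t_{k-1}>0,\qquad z^k=y^k-t_ku.$$

Thus $t_k\to+\infty$ and $y^k=P_{C_{t_k}}(y^{k-1})$. The next lemma shows that $\{z^k\}$ is uniformly approximated by orbits of $G$.

**Lemma 3.2** *Let $\{y^k\}$ be an escaping orbit of an admissible function. Then $z^k=o(t_k)$. For large $m$, define*

$$w^m=z^m,\qquad w^k=P_D(w^{k-1}-\theta_ku)\quad(k>m).$$

*Then $\{w^k\}_{k\ge m}$ is an orbit of $G$ with steps $\theta_k/(1+G(w^k))$, and $G(w^k)\to0$. Moreover,*

$$\sup_{k\ge m}|z^k-w^k|\le\varepsilon_m,\qquad\text{where }\varepsilon_m\to0\text{ as }m\to\infty.\tag{3.1}$$

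**Proof.** *Step 1: $z^k=o(t_k)$.* For large $k$ write $p_k=P_{C_{t_k}}(0)=\rho_k\nu_k$ with $|\nu_k|=1$. The numbers $\rho_k$ are nondecreasing and tend to $+\infty$. By Theorem 2.3**c**, the coordinates of $\nu_k$ are eventually monotone, so $\sum_k|\nu_k-\nu_{k-1}|<\infty$.

The point $\rho_{k-1}\nu_k$ lies on the segment $[0,p_k]$, so its projection onto $C_{t_k}$ is $p_k$. As projections are nonexpansive,

$$|y^k-p_k|\le|y^{k-1}-p_{k-1}|+\rho_{k-1}|\nu_k-\nu_{k-1}|.$$

For $k>i$ this gives

$$\frac{|y^k-p_k|}{\rho_k}\le\frac{|y^i-p_i|}{\rho_k}+\sum_{j>i}|\nu_j-\nu_{j-1}|.$$

Let $k\to\infty$ and then $i\to\infty$, and use Lemma 3.1**a**.

*Step 2: $\{w^k\}$ is an orbit.* Let $N_D$ denote the normal cone. We have

$$w^{k-1}-w^k\in\theta_ku+N_D(w^k),\qquad \partial G(w^k)=(1+G(w^k))u+N_D(w^k).$$

This proves the required inclusion. In particular, $w^k=w^{k-1}$ forces $G(w^k)=0$. For $b\in D$,

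$$\langle w^{k-1}-w^k,b-w^k\rangle\le\theta_k\langle u,b-w^k\rangle.$$

The right side is nonpositive if $G(b)\le G(w^k)$, which proves the projection property. The same inequality yields

$$|w^k-b|^2\le|w^{k-1}-b|^2+2\theta_k\langle u,b-w^k\rangle.\tag{3.2}$$

Since $\sum\theta_k=\infty$, the limit of the nonincreasing sequence $\{\langle u,w^k\rangle\}_{k>m}$ cannot exceed $\langle u,b\rangle$. As $b\in D$ is arbitrary, $G(w^k)\to0$.

*Step 3: proof of (3.1).* Fix $b\in D$. Summing (3.2) gives

$$|w^k|\le|z^m|+2|b|+\sqrt{2(\langle u,b\rangle-\mu)t_k}.$$

By Step 1, if $m$ is large, then $|z^k|\le\gamma t_k$ and $|w^k|\le\gamma t_k$ for all $k\ge m$.

Put $v^k=w^k+t_ku$. Then $v^m=y^m$ and $v^k=P_{D+t_ku}(v^{k-1})$, and the sets $D+t_ku$ are nested by Lemma 3.1**c**. By Lemma 3.1**b**, for $k>m$ both $\operatorname{dist}(v^k,C_{t_k})$ and $\operatorname{dist}(y^k,D+t_ku)$ are at most $\sqrt n\,e^{-\gamma t_k}$. Write $\ell_k=|y^k-y^{k-1}|+|v^k-v^{k-1}|$. The variational inequalities of the two projections give

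$$\begin{aligned}\tfrac12|y^k-v^k|^2-\tfrac12|y^{k-1}-v^{k-1}|^2&\le\langle y^{k-1}-y^k,v^k-y^k\rangle+\langle v^{k-1}-v^k,y^k-v^k\rangle\\&\le\sqrt n\,e^{-\gamma t_k}\ell_k.\end{aligned}$$

By Theorem 2.2,

$$\sum_{j=m+1}^k\ell_j\le\kappa_n\big(\operatorname{dist}(y^m,C_{t_k})+\operatorname{dist}(y^m,D+t_ku)\big)\le Lt_k.$$

Here $L$ is independent of $k$ and of large $m$, because $|y^m|=O(t_m)$. Group the indices $j$ according to the integer $N$ with $N-1<t_j\le N$. We obtain

$$\sup_{k\ge m}|y^k-v^k|^2\le2\sqrt n\,L\sum_{N>t_m}Ne^{-\gamma(N-1)}.$$

The right side tends to $0$ as $m\to\infty$, and $y^k-v^k=z^k-w^k$. ∎

**Theorem 3.1** *For every orbit of an admissible function and every $a\in\mathbb R^n$, the sequence $\langle a,y^k\rangle$ has a limit in $[-\infty,+\infty]$.*

In the terminology of Dudík et al. [9], every orbit converges in astral space.

**Proof.** We use induction on the dimension of a subspace $V$ to which $F$ is close. Orbits that do not escape converge, and this covers $V=\{0\}$. Suppose that the orbit escapes.

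If $\langle a,u\rangle\ne0$, then $\langle a,y^k\rangle=t_k\langle a,u\rangle+o(t_k)$ has an infinite limit.

If $\langle a,u\rangle=0$, then $|\langle a,y^k\rangle-\langle a,w^k\rangle|\le|a|\varepsilon_m$ for $k\ge m$, by (3.1). By Lemma 3.1**d** and the induction hypothesis, $\langle a,w^k\rangle$ has a limit for each large $m$. If one of these limits is infinite, $\langle a,y^k\rangle$ has the same limit. Otherwise its upper and lower limits are finite and differ by at most $2|a|\varepsilon_m$ for all large $m$, so they coincide. ∎

To obtain rates we must relate $t_k$ to the steps. The following asymptotic form of Euler's identity does this.

**Lemma 3.3** *Every escaping orbit of an admissible function satisfies*

$$\tau_kF(y^k)=\langle u,y^k-y^{k-1}\rangle+o(|y^k-y^{k-1}|).$$

**Proof.** Fix $\varepsilon>0$ and let

$$B_t=\{y:F(y)=e^{-t}\text{ and }|e^{-t}+\langle\zeta,u\rangle|>\varepsilon|\zeta|\text{ for some }\zeta\in\partial F(y)\}.$$

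Since $(y^{k-1}-y^k)/\tau_k\in\partial F(y^k)$, it suffices to prove that $y^k\notin B_{t_k}$ for large $k$.

We have $\partial F(\operatorname{Log}x)=\operatorname{diag}(x)\,\partial(F\circ\operatorname{Log})(x)$. On the right we use the Clarke subdifferential if $F$ is locally Lipschitz, and the Fréchet subdifferential otherwise. For a tame function both have tame graphs. Hence the family $B_t$ is log-tame.

Suppose that $y^k\in B_{t_k}$ for infinitely many $k$. Then $B_t\ne\emptyset$ for all large $t$. Choose a log-tame selection $y(t)\in B_t$ with

$$|y(t)-tu|_\infty\le\operatorname{dist}_\infty(tu,B_t)+1.$$

Along those $t_k$ the right side is $o(t_k)$, by Lemma 3.2. So the slope of $y$ is $u$, and $y'(t)\to u$.

For almost every large $t$,

$$-e^{-t}=(F\circ y)'(t)=\langle\zeta,y'(t)\rangle\quad\text{for all }\zeta\in\partial F(y(t)).$$

For locally Lipschitz $F$ this is Theorem 2.3**d**. For convex $F$ it holds because the differentiable function $s\mapsto F(y(s))-\langle\zeta,y(s)\rangle$ is minimal at $s=t$. Thus, for such $t$ large enough and all $\zeta\in\partial F(y(t))$,

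$$|e^{-t}+\langle\zeta,u\rangle|\le|\zeta|\,|u-y'(t)|\le\varepsilon|\zeta|.$$

This contradicts $y(t)\in B_t$. ∎

Write $\log^{(j)}$ for the $j$-fold iterated logarithm, with $\log^{(0)}s=s$.

**Theorem 3.2** *Let $F$ be admissible and without minimizers. There are pairwise orthogonal nonzero vectors $u_1,\dots,u_r$, with $1\le r\le n$, which depend only on $F$ and have the following property. For every escaping orbit with bounded steps, $\sigma_k:=\sum_{j\le k}\tau_j\to\infty$,*

$$\sigma_kF(y^k)\to|u_1|^2,\qquad\text{and}\qquad y^k-\sum_{j=1}^r(\log^{(j)}\sigma_k)\,u_j\ \text{ converges in }\mathbb R^n.$$

**Proof.** Take $u_1=u$.

*Step 1: the values.* Since $G(w^k)\to0$, we have $\langle u,w^k\rangle\to\mu$. By (3.1),

$$\langle u,y^k\rangle=|u|^2t_k+\mu+o(1).\tag{3.3}$$

Let $i$ be large and $k>i$. Applying Lemma 3.1**b** to $z^i$, at $t_i$ and then at $t_k$, gives $\operatorname{dist}_\infty(z^i+t_ku,C_{t_k})\le2e^{-\gamma t_i}$. Hence $\operatorname{dist}(y^i,C_{t_k})\le|u|(t_k-t_i)+1$. By Theorem 2.2,

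$$\sum_{j=i+1}^k|y^j-y^{j-1}|\le\kappa_n\big(|u|(t_k-t_i)+1\big).$$

Sum the identity of Lemma 3.3, and use this bound and (3.3). We find numbers $\delta_i\to0$ such that

$$\Big|\sum_{j=i+1}^k\tau_je^{-t_j}-|u|^2(t_k-t_i)\Big|\le\delta_i(1+t_k-t_i)\qquad(k>i).\tag{3.4}$$

The steps are bounded, so $\tau_ke^{-t_k}\to0$. Taking $i=k-1$ in (3.4) shows that $\theta_k\to0$.

Fix $\eta>0$, and let $k_l$ be the first index with $t_{k_l}\ge l\eta$. Then $t_{k_l}=l\eta+o(1)$, and (3.4) gives

$$|u|^2\eta+o(1)\le e^{-l\eta}(\sigma_{k_{l+1}}-\sigma_{k_l})\le|u|^2\eta e^{\eta}+o(1).$$

Put $A=|u|^2\eta/(e^\eta-1)$. Summing over $l$ shows that all cluster values of $e^{-l\eta}\sigma_{k_l}$ lie in $[A,Ae^\eta]$. Since $\sigma_k$ and $t_k$ increase, all cluster values of $e^{-t_k}\sigma_k$ lie in $[Ae^{-\eta},Ae^{2\eta}]$. Letting $\eta\to0$ gives $\sigma_kF(y^k)\to|u|^2$. Equivalently,

$$t_k=\log\sigma_k-\log|u|^2+o(1).\tag{3.5}$$

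*Step 2: the iterates.* We use induction on the dimension of a subspace $V$ to which $F$ is close, proving also that all $u_j$ lie in $V$. The case $V=\{0\}$ is vacuous.

If $G$ has a minimizer, each sequence $\{w^k\}$ converges. By (3.1), $\{z^k\}$ is a Cauchy sequence, and (3.5) gives the result with $r=1$.

If $G$ has no minimizer, each $\{w^k\}$ escapes, because $G(w^k)\to0$. Its steps $\theta_k/(1+G(w^k))$ are bounded, and their partial sums satisfy $\sigma_k'\sim t_k\sim\log\sigma_k$. Hence

$$\log^{(j)}\sigma_k'=\log^{(j+1)}\sigma_k+o(1)\qquad(j\ge1).$$

The induction hypothesis gives pairwise orthogonal nonzero vectors $u_2,\dots,u_r\in V\cap u^\perp$ such that $w^k-\sum_{j\ge2}(\log^{(j)}\sigma_k)u_j$ converges. These vectors depend only on $G$, hence only on $F$, and in particular not on $m$. By (3.1), $z^k-\sum_{j\ge2}(\log^{(j)}\sigma_k)u_j$ is a Cauchy sequence. Now use (3.5). ∎

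## 4 Proximal Point Method up to the Boundary

We return to problem (1.1) and to the algorithm of [19].

**PPM Algorithm**

*Initialization:* Choose $x^0\in M$ and positive parameters $\{\lambda_k\}$.

*Main steps:* For $k=1,2,\dots$, stop if $x^{k-1}$ is critical. Otherwise choose any $x^k$ satisfying (1.2).

**Assumption A.** The manifold $M$ is Hadamard, and $f$ is proper, locally Lipschitz and bounded from below.

**Assumption B.** The function $f$ is quasiconvex and lower semicontinuous.

Under these assumptions the iterates exist [19, Theorem 4.1]. We suppose that the algorithm does not stop, and we put $\sigma_k=\sum_{j\le k}1/\lambda_j$. By Theorem 2.1, (1.2) is equivalent to

$$g^k:=\lambda_k\exp_{x^k}^{-1}x^{k-1}\in\partial^\circ f(x^k).\tag{4.1}$$

The next lemma is [19, Lemma 4.1] restricted to noncritical points. We include a proof because the restriction is needed, as $f(x)=\min\{x,0\}$ shows at $x=0$.

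**Lemma 4.1** *Under assumptions A and B, let $x$ be noncritical, $g\in\partial^\circ f(x)$ and $f(z)\le f(x)$. Then $\langle g,\exp_x^{-1}z\rangle\le0$.*

**Proof.** Suppose first that $f(z)<f(x)$. At points of differentiability $x'$ near $x$ we have $f(z)<f(x')$, so quasiconvexity gives $\langle\operatorname{grad}f(x'),\exp_{x'}^{-1}z\rangle\le0$. Take limits and convex combinations.

In general, let $z'=\exp_x(s\exp_x^{-1}z)$ with $s\in(0,1)$ small. Then $f(z')\le f(x)$, and $z'$ is noncritical, so it is not a local minimizer. Thus $z'$ is a limit of points where $f<f(x)$. The first case gives $s\langle g,\exp_x^{-1}z\rangle\le0$. ∎

**Proposition 4.1** *Under assumptions A and B, $x^k\ne x^{k-1}$, and*

$$d^2(z,x^k)+d^2(x^k,x^{k-1})\le d^2(z,x^{k-1})\quad\text{whenever }f(z)\le f(x^k).$$

*In particular, $x^k$ is the nearest point to $x^{k-1}$ in $\{f\le f(x^k)\}$, and $f(x^k)<f(x^{k-1})$.*

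**Proof.** Since $x^k$ is noncritical, $g^k\neq0$. Combine (4.1), Lemma 4.1 and Theorem 2.1. ∎

The interior case is [19, Theorems 4.3 and 4.4]. We record it with a weaker condition on the parameters.

**Theorem 4.1** *Under assumptions A and B, if $U\ne\emptyset$, then $\{x^k\}$ converges to a point $\bar x\in U$. If also $\sigma_k\to\infty$, then $\bar x$ is critical.*

**Proof.** By Proposition 4.1, $d(z,x^k)$ is nonincreasing for each $z\in U$. So there is a cluster point $\bar x$. It belongs to $U$ by lower semicontinuity, and hence $x^k\to\bar x$.

Suppose that $\bar x$ is not critical. By separation there is $v$ with $\langle g,v\rangle\le-2$ for all $g\in\partial^\circ f(\bar x)$. Let $z=\exp_{\bar x}v$. Since $\partial^\circ f$ is locally bounded with closed graph, $\langle g^k,\exp_{x^k}^{-1}z\rangle\le-1$ for large $k$. Theorem 2.1 then gives $d^2(z,x^k)+2/\lambda_k\le d^2(z,x^{k-1})$. Thus $\{\sigma_k\}$ is bounded. ∎

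For the orthant let $\overline M=[0,+\infty]^n$ and $X_i(x)=x_i$. For the hypercube let $\overline M=[0,1]^n$ and $X_i(x)=x_i/(1-x_i)$. We can now prove the main result.

**Theorem 4.2** *Let $M$ be the orthant or the hypercube with the metric in i) or ii). Suppose that assumptions A and B hold and that $f$ is tame. Then, for arbitrary positive parameters, $\{x^k\}$ converges to a point $\bar x\in\overline M$. Moreover:*

**a.** *If $U\ne\emptyset$, then $\bar x\in M$, and $\bar x$ is critical provided that $\sigma_k\to\infty$.*

**b.** *If $U=\emptyset$, then $\bar x\in\overline M\setminus M$ and $f(x^k)\to\inf_Mf$. Thus $\bar x$ is a global minimizer on $\overline M$ of the extension $\bar f(x)=\liminf_{z\to x,\,z\in M}f(z)$.*

**c.** *If $U=\emptyset$ and $\inf_k\lambda_k>0$, then $\sigma_k\to\infty$ and*

$$f(x^k)-\inf_Mf\sim\frac{|u_1|^2}{\sigma_k},\qquad X_i(x^k)\sim c_i\prod_{j=1}^r\big(\log^{(j-1)}\sigma_k\big)^{u_{j,i}}\quad(i=1,\dots,n).$$

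*Here $c_i>0$, $1\le r\le n$, and $u_1,\dots,u_r\in\mathbb R^n$ are pairwise orthogonal nonzero vectors that depend only on $f$.*

**Proof.** The map $\Phi=(\log X_1,\dots,\log X_n)$ is an isometry of $M$ onto $\mathbb R^n$. It extends to a homeomorphism of $\overline M$ onto $[-\infty,+\infty]^n$. The function $F=f\circ\Phi^{-1}-\inf_Mf$ is admissible, since the $X_i$ are semialgebraic.

By (4.1) and Proposition 4.1, $y^k=\Phi(x^k)$ is an orbit of $F$ with steps $1/\lambda_k$. It escapes exactly when $U=\emptyset$. Theorem 3.1, applied to the coordinate vectors, proves convergence in $\overline M$.

Part **a** is Theorem 4.1. If $U=\emptyset$, every $z\in M$ satisfies $f(z)>f(x^k)$ for some $k$, so $f(x^k)\to\inf_Mf$. A limit in $M$ would belong to $U$ by lower semicontinuity. This proves **b**. Part **c** follows from Theorem 3.2 by taking exponentials. ∎

**Remark 4.1** All $n$ scales can occur. For $f=x_1+x_1x_2+\dots+x_1x_2\cdots x_n$ on the orthant, the construction of Section 3 gives $u_j=-e_j$, where $e_j$ is the $j$-th coordinate vector. With a constant parameter, $x_1^k$, $x_2^k$, $x_3^k,\dots$ tend to zero with the exact orders $1/k$, $1/\log k$, $1/\log\log k,\dots$

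**Remark 4.2** On the orthant, Theorem 4.2 also applies when tameness is replaced by two conditions: $f$ is analytic near $[0,+\infty)^n$, and $\{x^k\}$ is bounded in $\mathbb R^n$. Choose $R$ larger than all coordinates of the iterates, and replace $f$ by

$$\max\Big\{f(x),\ \inf_Mf-1+\max_i\frac{(x_i-R)_+}{R+1-x_i}\Big\}$$

on $(0,R+1)^n$ and by $+\infty$ elsewhere. This function is tame, satisfies A and B, and equals $f$ near each iterate. The vectors $u_j$ are then those of the modified function.

Analyticity cannot be weakened to smoothness. The following construction is a zigzag in the spirit of the examples in [3, 20].

**Proposition 4.2** *Let $M=\mathbb R^2_{++}$, and let $\{\lambda_k\}$ be any positive parameters with $\sigma_k\to\infty$. There is $f\in C^\infty(\mathbb R^2)$, satisfying A and B on $M$, for which the algorithm generates a sequence that is bounded in $\mathbb R^2$ and does not converge.*

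**Proof.** Let $\psi:\mathbb R\to[0,\infty)$ be smooth, convex and $1$-Lipschitz, vanishing exactly on $(-\infty,0]$. Put

$$p_j=(2(-1)^j,-4j),\qquad\nu_j=((-1)^j,-1)/\sqrt2,\qquad g_j(y)=\psi(\langle\nu_j,p_j-y\rangle).$$

Then $p_j-p_{j-1}=4\sqrt2\,\nu_j$ and $\langle\nu_i,\nu_j\rangle\ge0$. So $g_i$ and $\nabla g_i$ vanish on $[p_{j-1},p_j]$ whenever $i<j$.

We take $F=\sum_{j\ge1}\epsilon_jg_j$, with partial sums $F_j$ and weights $\epsilon_j>0$ chosen inductively. Each $g_j\circ\operatorname{Log}$ vanishes for small $x_2$, locally uniformly in $x_1>0$, so it extends by zero to a smooth function on $(0,\infty)\times\mathbb R$. We require the derivatives of $\epsilon_jg_j\circ\operatorname{Log}$ of orders $0,\dots,j$ to be bounded by $2^{-j}$ on $[1/(j+1),j+1]\times[-j,j]$. Then $F\circ\operatorname{Log}$ extends smoothly to $(0,\infty)\times\mathbb R$.

Set $N_0=0$, and suppose that $\epsilon_1,\dots,\epsilon_j$ and $N_{j-1}$ are chosen. Run the Euclidean proximal method for $F_j$ from $p_{j-1}$, with the parameters $\lambda_k$, $k>N_{j-1}$. Its iterates are $p_j-r_k\nu_j$, where

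$$r_k>0,\qquad r_{k-1}-r_k=\epsilon_j\psi'(r_k)/\lambda_k.$$

Since $\sigma_k\to\infty$, we have $r_k\to0$. Choose $N_j>N_{j-1}$ with $r_{N_j}\le2^{-j-1}$. Then choose $\epsilon_{j+1}\le\epsilon_j/2$ satisfying the derivative bound and $2\epsilon_{j+1}\sigma_{N_j}\le2^{-j-1}$.

Proximal maps of convex functions are nonexpansive, and $|\nabla(F-F_j)|\le2\epsilon_{j+1}$. Hence the proximal maps of $F$ and $F_j$ with parameter $\lambda_k$ differ by at most $2\epsilon_{j+1}/\lambda_k$. Let $\{y^k\}$ be the proximal sequence of $F$ from $p_0$. Adding the errors shows that it stays within $\sum_{j\geq1}2^{-j}=1$ of the polygonal line through the $p_j$, and that $|y^{N_j}-p_j|\le1$. So $|y_1^k|\le3$, $y_2^k\le1$, and $\{y^k_1\}$ does not converge. No $y^k$ is critical, since otherwise the sequence would be eventually constant.

Finally, let $\chi$ be smooth and nondecreasing, equal to the identity on $(-\infty,F(p_0)+1]$ and constant near $+\infty$. Define

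$$f(x)=\chi\big(F(y)+\psi(y_1-4)+\psi(-y_1-4)\big),\qquad y=\operatorname{Log}x.$$

This function is nonnegative and quasiconvex on $M$. Its smooth extension to $(0,\infty)\times\mathbb R$ is constant for small $x_1$, so it extends smoothly to $\mathbb R^2$. It equals $F\circ\operatorname{Log}$ near each point $x^k=\operatorname{Exp}y^k$. Thus $\{x^k\}$ is the required sequence. ∎

Theorem 4.2 does not extend to the curved models either.

**Proposition 4.3** *On $M=\mathcal S^2_{++}$ there are a semialgebraic function satisfying A and B and parameters $\lambda_k\to0$ for which the algorithm generates a sequence of matrices that is bounded and does not converge. The same holds on the three-dimensional cone in iv).*

**Proof.** Write

$$X=\frac\delta b\begin{pmatrix}a^2+b^2&a\\a&1\end{pmatrix},\qquad\delta=\sqrt{\det X},\quad a\in\mathbb R,\quad b>0.$$

The metric $\operatorname{tr}((X^{-1}dX)^2)$ becomes $2\,d\delta^2/\delta^2+2(da^2+db^2)/b^2$. Up to scale, it is the product of a line and the hyperbolic half-plane. Let

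$$f(X)=\max\{\delta,\ 1/\max\{a,1\}\}.$$

This function is positive, semialgebraic and locally Lipschitz. The set $\{f\le s\}$ is $\{\delta\le s,\ a\ge1/s\}$ for $0<s<1$, and $\{\delta\le s\}$ for $s\ge1$. So $f$ is quasiconvex.

Let $q_k=2$ for odd $k$ and $q_k=3$ for even $k$. Define $X^k$ by $a_0=2$, $b_0^2=\frac{17}{35}a_0^2$ and

$$a_k=q_ka_{k-1},\qquad b_k^2=b_{k-1}^2+(a_k-a_{k-1})^2,\qquad\delta_k=1/a_k.$$

At $X^k$, the set $\partial^\circ f$ is the segment joining the nonzero orthogonal vectors $\operatorname{grad}\delta$ and $\operatorname{grad}(1/a)$. So $X^k$ is noncritical.

The hyperbolic geodesic from $(a_k,b_k)$ to $(a_{k-1},b_{k-1})$ is an arc of a circle centered at $(a_k,0)$. It starts horizontally, in the direction of decreasing $a$. Therefore

$$\exp_{X^k}^{-1}X^{k-1}=\alpha_k\operatorname{grad}\delta+\alpha_k'\operatorname{grad}(1/a),\qquad\alpha_k=2a_k\log q_k,\quad\alpha_k'>0.$$

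Thus (4.1) holds with $\lambda_k=1/(\alpha_k+\alpha_k')\to0$.

The numbers $\beta_k=b_k^2/a_k^2$ satisfy $\beta_k=(\beta_{k-1}+(q_k-1)^2)/q_k^2$, so they alternate between $17/35$ and $13/35$. Hence $X^k_{11}=(1+\beta_k)/\sqrt{\beta_k}$ alternates between the distinct values $52/\sqrt{595}$ and $48/\sqrt{455}$. The entries $X_{12}^k=1/b_k$ and $X_{22}^k=1/(a_kb_k)$ tend to $0$.

For the last assertion, the linear map

$$(\tau,x_1,x_2)\mapsto\begin{pmatrix}\tau+x_1&x_2\\x_2&\tau-x_1\end{pmatrix}$$

identifies the two cones and their barriers. ∎

## 5 Conclusion

For tame functions satisfying assumptions A and B on the orthant or the hypercube, the hypothesis $U\ne\emptyset$ can be removed from the convergence theorem of [19], provided that limits are taken in $\overline M$. When the limit is on the boundary and the parameters stay away from zero, the asymptotic behavior of the values and of the iterates is determined exactly. Under the hypotheses of [19] alone, boundary convergence is false. The counterexample on the curved cones uses $\lambda_k\to0$, which [19] allows. Convergence for tame functions on those cones with a constant parameter is not decided here.
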